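# Scalable Kernel Clustering by Consensus: When Runs Can Replace Landmarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel *k*-means can be scaled up by comparing each point with only $m$ sampled landmarks. Chitta, Jin, Havens and Jain observed that the consensus of ten such runs can be about as accurate as one run with ten times as many landmarks. We determine when this exchange is possible, for arbitrary kernels whose leading eigenvectors reflect the clusters. Let $\rho_p$ be the sum of the $p$-th powers of the kernel eigenvalues, in units of the smallest cluster eigenvalue. In the worst case, a single run needs order $\rho_2$ landmarks. We show that, up to a logarithmic factor, this budget can be divided among runs that report only labels, provided that each run keeps order $\rho_4$ landmarks. Below that threshold the exchange fails for every base algorithm and every consensus function. For the original ensemble algorithm on Gaussian mixtures, we prove that $r$ runs are asymptotically worth exactly $(2/\pi)rm$ landmarks. We also give data on which that algorithm gains nothing from any number of runs.

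## 1 Introduction

Large data sets are often organized by clustering, and kernels allow the clusters to have non-linear boundaries. The price is a similarity matrix with $n^2$ entries. Approximate kernel *k*-means (aKKm) [1] avoids this matrix by confining the cluster centers to the span of $m$ random points, which we call landmarks.

The authors of [1] also ran aKKm $r$ times and merged the partitions with the Meta-Clustering algorithm (MCLA) [2]. On MNIST, ten runs with 100 landmarks nearly matched one run with 1,000. This suggests a *product law*, under which only $rm$ matters. Such a law would allow a large kernel computation to be split into small jobs that never exchange a kernel value. It is far from obvious, since a run reduces $m$ real numbers per point to one label, and that label may be barely better than a coin toss.

**We show that the product law has a threshold, located at the fourth moment $\rho_4$ of the kernel spectrum.** For the class of data defined in Section 2.3, and up to constants and one logarithmic factor, the results are as follows.

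| Landmarks per run | Runs that suffice | Runs that every ensemble needs |
|---|---|---|
| $m\gtrsim\rho_4$ | $1+\rho_2/m$ | $1+\rho_2/m$ |
| $2\le m\lesssim\rho_4$ | $\rho_2$ | $\min\{\rho_2,(\rho_2/m)^2\}$ |

The upper bound (Theorem 1) holds for any kernel and any fixed number of clusters, with no incoherence or distributional assumption. The lower bound (Theorem 2) is information-theoretic. When $m\lesssim\min\{\rho_4,\sqrt{\rho_2}\}$, it says that $m$ landmarks per run are essentially no more useful than two.

The reason for the threshold is that labeling one point takes $\rho_2$ kernel values, whereas a run has $n$ kernel values for each of its own landmarks. With $\rho_4$ landmarks, the run can already work out how they should be combined, and so it can spend its labels on the right statistic.

We then analyze the algorithm of [1] itself. On Gaussian mixtures it obeys the product law with the sharp constant $2/\pi$, even when every run has error tending to $1/2$ (Theorem 3). On other data with essentially the same spectrum it fails completely (Theorem 4).

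## 2 Background

We review related work and then fix the model.

### 2.1 Landmark-based kernel clustering

Single runs are well understood. For bounded kernels and $C$ clusters, the excess clustering error per point is $O(C/m)$ [1]. Relative-error guarantees appear in [3], [4], statistical rates in [5], [6], and lower bounds on kernel evaluations in [7]. The ensemble Nyström method [8] averages real-valued kernel approximations. These results do not cover runs that disclose only a partition.

### 2.2 Ensemble clustering and distributed estimation

Ensembles over partial views of the data go back to [2], [9]. Topchy et al. [10] prove convergence of the consensus after postulating a noise model for the base partitions. Here the noise has to be derived from the kernel. One-round distributed PCA [11] is the closest statistical problem. There, machines send real eigenvectors, and the pooled rate is obtained when the local sample size exceeds an effective rank, which corresponds to our $\rho_2$.

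It is known that the short side of a tall noisy matrix can be recovered before the long side [12]. Our lower bound builds on hidden-coordinate arguments [13] and strong data processing [14]. The additional difficulty is that the hidden direction is statistically dependent on the run's input.

### 2.3 Ensembles and clustered kernels

Let $K$ be the $n\times n$ kernel matrix and $K_I$ its columns indexed by $I$.

**Definition 1.** An *$(r,m)$-ensemble* draws $r$ disjoint sets of $m$ landmarks uniformly at random. Each run sees the columns of its own landmarks and partitions the $n$ points into at most $Q$ parts. The consensus sees these partitions but no kernel values. All parties may know the landmark indices and problem parameters, and may share a random seed.

We take the sets to be disjoint so that the ensemble reads the same columns as one run with $rm$ landmarks. The *error* of a partition is the fraction of misclassified points under the best matching of labels.

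Write $J_n=I-\mathbf 1\mathbf 1^\top/n$ and $A=J_nKJ_n/n$. Given a partition into $C$ clusters, let $\Pi$ project onto the mean-zero vectors that are constant on clusters.

**Definition 2.** Let $\zeta\in(0,1]$ and $\rho_2,\rho_4\ge1$. A kernel matrix with a partition belongs to $\mathcal K(\beta,\zeta,\rho_2,\rho_4)$ if every cluster has at least $n/\beta$ points and, for some $\lambda>0$:

- $A=A_0+N$, where $\lambda\Pi\preceq A_0\preceq\beta\lambda\Pi$ and $\|N\|\le\zeta\lambda$;
- $\operatorname{tr}A^2\le\rho_2\lambda^2$ and $\operatorname{tr}A^4\le\rho_4\lambda^4$.

For small $\zeta$, exact kernel *k*-means nearly recovers this partition. It maximizes $\operatorname{tr}(A\Pi')$ over the projectors $\Pi'$ of $C$-partitions, and any maximizer satisfies $\|\Pi'-\Pi\|_F^2\le4C\zeta$.

Weyl's inequality gives $\operatorname{tr}A^4/\lambda^4\le\zeta^2\rho_2+C(\beta+1)^4$. Thus the relevant range is $\rho_4\lesssim1+\zeta^2\rho_2$, and $\rho_4$ can stay bounded while $\rho_2$ grows.

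## 3 Dithered Ensemble Kernel Clustering

In this section and in Section 4.2, we scale $K$ so that $\lambda=1$, and $\lesssim$ hides constants depending only on $\beta$.

For an $s\times t$ matrix $X$, put
$$\operatorname{ms}(X)=\frac{\|X\|_F^2}{st},\qquad \|X\|_\square=\max_{u\in\{\pm1\}^s,\ v\in\{\pm1\}^t}\frac{u^\top Xv}{st}.$$
Let $\gamma_2(X)$ be the least value of $\max_i|u_i|\max_j|v_j|$ over factorizations $X_{ij}=\langle u_i,v_j\rangle$. Let $P_R$ be the Frobenius projection onto the convex set $\{\gamma_2\le R\}$. The following use of Grothendieck's inequality comes from [15], [16].

**Lemma 1.** *If $\gamma_2(X)\le R$, then $\operatorname{ms}(P_R(Y)-X)\le4R\|Y-X\|_\square$.*

*Proof.* Let $D=P_R(Y)-X$. Convexity gives $\|D\|_F^2\le\langle Y-X,D\rangle$. Now use $\gamma_2(D)\le2R$ and Grothendieck's inequality, whose constant is less than 2. ∎

Algorithm 1 uses this projection twice, first to weight the landmarks of a run and then to form the consensus. In between, random thresholds turn scores into labels without bias. The constant $B=B(\beta)$ is fixed in the analysis.

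**Algorithm 1: Dithered ensemble**

*Each run $q$:*

1. If $m\ge B\rho_4$, set $p=\lfloor m/2\rfloor$ and choose disjoint random sets $I,I'$ of $p$ landmarks. Form $Y=J_pK_I^\top J_nK_{I'}J_p/n$. Pick $l\in I'$ uniformly and set $f=J_pP_{4\beta^3}(Y)e_l$.
2. Otherwise set $p=2$, let $I$ be two random landmarks, and set $f=(1,-1)^\top$.
3. Compute the score vector $g_q=J_nK_If/p$.
4. Let $\sigma=\sqrt{1+\rho_2/p}$. From the shared seed, draw independent thresholds $\tau_{iq}$ with density $\psi(\tau)\propto1/(\sigma+|\tau|)$ on $|\tau|\le16\beta^4n$. Output the labels $u_{iq}=\mathbf 1\{g_q(i)>\tau_{iq}\}$.

*Consensus:*

5. Form the $n\times r$ matrix $\hat G_{iq}=(u_{iq}-\mathbf 1\{0>\tau_{iq}\})/\psi(\tau_{iq})$.
6. Partition the rows of $P_{8\beta^5}(\hat G)$ into $C$ clusters with a constant-factor *k*-means algorithm [17].

## 4 Analysis of Landmark Ensembles

### 4.1 Computational complexity

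A run makes $nm$ kernel evaluations and returns $n$ bits. Its computation consists of $O(nm^2)$ arithmetic operations and a semidefinite program of order $O(m)$. The consensus evaluates no kernel entries and takes time polynomial in $n$ and $r$. We have not tried to optimize that step.

### 4.2 Clustering error

Write $\langle u,v\rangle_n=u^\top v/n$, with norm $|\cdot|_n$. We need one sampling inequality, in the spirit of [18].

**Lemma 2.** *Let $\xi_1,\dots,\xi_t\in\mathbb R^n$ be independent, or drawn without replacement from a finite list. Let $V=\frac1t\sum_j\mathbb E|\xi_j|_n^2$. If $w$ ranges over any subset of $\{|w|_n\le1\}$, then*
$$\Big\|\sup_w\frac1t\sum_j|\langle w,\xi_j\rangle_n|\Big\|_{L^2}\le\sup_w\frac1t\sum_j\mathbb E|\langle w,\xi_j\rangle_n|+2\sqrt{V/t}.$$

*Proof.* In the independent case, apply symmetrization and contraction [19] with the convex increasing function $x_+^2$. The positive part of the deviation then has $L^2$ norm at most $2(\mathbb E|\frac1t\sum_j\epsilon_j\xi_j|_n^2)^{1/2}=2\sqrt{V/t}$, where the $\epsilon_j$ are random signs.

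The squared supremum is a convex function of the sum of the vectors $(|\langle w,\xi_j\rangle_n|)_w$. By Hoeffding's comparison [20], sampling without replacement cannot increase its expectation. ∎

**Theorem 1.** *For every $\beta$ there are constants $B,B'$ with the following property. Let $K\in\mathcal K(\beta,\zeta,\rho_2,\rho_4)$, $m\ge2$ and $rm\le n$. Put $m_*=m$ if $m\ge B\rho_4$, and $m_*=1$ otherwise. With probability at least $0.9$, Algorithm 1 has error at most*
$$B'\left(\zeta+\sqrt{\frac{(1+\rho_2/m_*)\ln n}{r}}\right).$$

*Proof.* We may assume that $r$ and $1/\zeta$ exceed a large constant, since otherwise the claim is trivial.

Since $\Pi_{jj}\le\beta/n$, we have $\gamma_2(nA_0^t)\le\beta^{t+1}$ for $t\ge1$, and the entries of $nA_0^t$ obey the same bound. The weights $f$ sum to zero and satisfy $|f_j|\le8\beta^3$. Therefore
$$g_q=\frac1p\sum_{j\in I}f_j\,nAe_j=g_q^0+g_q^1,$$
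where the two terms correspond to $A_0$ and $N$. Collect these columns into matrices $G=G^0+G^1$. The rows of $G^0$ are constant on clusters, and $\gamma_2(G^0)\le8\beta^5$.

*Step 1: the weights.* Suppose that $m\ge B\rho_4$. Then $Y=J_p(nA^2)_{I,I'}J_p$. Define $Y^0$ in the same way from $A_0$, so that $\gamma_2(Y^0)\le4\beta^3$. With $D=n(A^2-A_0^2)$, we have $\|Y-Y^0\|_\square\le4\|D_{I,I'}\|_\square$.

Take a random permutation of the points, independent of $I'$. Realize $I$ as its first $p$ elements outside $I'$, and let $\tilde I$ be its first $2p$ elements. Then $I\subset\tilde I$, so $\|D_{I,I'}\|_\square\le2\|D_{\tilde I,I'}\|_\square$, and $\tilde I$ is independent of $I'$. Applying Lemma 2 to the rows and then to the columns gives
$$\mathbb E\|D_{\tilde I,I'}\|_\square\le\|A^2-A_0^2\|+\frac{4\|A^2-A_0^2\|_F}{\sqrt p}\lesssim\zeta+\sqrt{\rho_4/p}.$$
By Lemma 1, the same bound holds for $\mathbb E\operatorname{ms}(P_{4\beta^3}(Y)-Y^0)$.

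If $f$ were $Y^0e_l$, each entry of $g_q^0$ would be a polynomial of bounded degree, with bounded coefficients, in the cluster frequencies of $I$ and $I'$. At the true frequencies, this vector equals $nA_0^3e_l$. The sampled frequencies have mean squared error $O(1/p)$. Since $l$ is uniform in $I'$, we conclude that
$$\mathbb E\|g_q^0-nA_0^3e_l\|_\infty^2\lesssim\zeta+\sqrt{\rho_4/p}.\tag{1}$$

*Step 2: separation.* Let $i,i'$ lie in different clusters, of sizes $n_1,n_2$. For uniform $l$ and $t\ge1$,
$$\mathbb E\big((nA_0^t)_{il}-(nA_0^t)_{i'l}\big)^2\ge n|\Pi(e_i-e_{i'})|^2=\frac n{n_1}+\frac n{n_2}\ge4.\tag{2}$$
The indices $l$ of the $r$ runs form a sample without replacement. So, for $t=3$, the average of this square over the runs has variance $\lesssim1/r$. Use Chebyshev's inequality for each pair of clusters, and Markov's inequality with (1). For $B$ large, with probability at least $0.95$, rows of $G^0$ from different clusters are at distance at least 1 in $|\cdot|_r$.

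If $m<B\rho_4$, then $g_q^0=nA_0(e_j-e_{j'})/2$. Now (2) with $t=1$ gives $\mathbb E(g_q^0(i)-g_q^0(i'))^2\ge2$. These squares are bounded, and their covariances across runs are $O(1/n)$. The same separation follows.

*Step 3: the noise.* Let $I_q$ be the set $I$ of run $q$. Whatever the weights are,
$$\|G^1\|_\square\le8\beta^3\max_{w\in\{\pm1\}^n}\frac1{rp}\sum_q\sum_{j\in I_q}|\langle w,nNe_j\rangle_n|.$$
For uniform $j$, we have $\mathbb E\langle w,nNe_j\rangle_n^2=|Nw|_n^2\le\zeta^2$ and $\mathbb E|nNe_j|_n^2=\operatorname{tr}N^2\lesssim\rho_2$. Lemma 2 yields
$$\mathbb E\|G^1\|_\square\lesssim\zeta+\sqrt{\rho_2/(rp)}.$$
The same argument for one run, with $A$ in place of $N$ and $w$ in the whole unit ball, gives $\mathbb E|g_q|_n^2\lesssim\sigma^2$.

Every score satisfies $|G_{iq}|\le8\beta^3n\|A\|\le16\beta^4n$. Hence, given $G$, the entries of $\hat G$ are independent, with means $G_{iq}$ and second moments
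$$\int_0^{|G_{iq}|}\frac{d\tau}{\psi(\tau)}\lesssim(\sigma^2+G_{iq}^2)\ln n.$$
Let $V$ be the average of these second moments. Lemma 2, applied to the columns of $\hat G-G$, bounds the conditional expectation of $\|\hat G-G\|_\square$ by $\sqrt{V/n}+2\sqrt{V/r}$. Since $r\le n$,
$$\mathbb E\|\hat G-G^0\|_\square\lesssim\varepsilon:=\zeta+\sigma\sqrt{(\ln n)/r}.$$

*Step 4: rounding.* By Lemma 1 and Markov's inequality, $\operatorname{ms}(P_{8\beta^5}(\hat G)-G^0)\lesssim\varepsilon$ with probability at least $0.95$. Replace each row by its *k*-means center to obtain $\bar G$. Since $G^0$ has at most $C$ distinct rows, $\operatorname{ms}(\bar G-G^0)\lesssim\varepsilon$ as well.

Thus all but an $O(\varepsilon)$ fraction of the rows of $\bar G$ are at distance less than $1/2$ from their rows in $G^0$. We may assume that this fraction is below $1/\beta$, so every true cluster contains such a row. By Step 2, the $C$ centers then correspond bijectively to the clusters, and all these rows are classified correctly. ∎

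### 4.3 Parameter sensitivity

The next theorem shows that both the total budget $\rho_2$ and the per-run threshold $\rho_4$ are necessary.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\rho_2,\rho_4\ge1/c$. Suppose that an $(r,m)$-ensemble with $Q\ge2$ labels per run has error at most $0.1$, with probability at least $0.9$, on every two-cluster member of $\mathcal K(3,\zeta,\rho_2,\rho_4)$ of size $2rm\le n\le\lceil\rho_2^2/\zeta^2\rceil$. Then:*

*(a) $rm\ge c\rho_2$, even if the consensus may see all $rm$ columns.*

*(b) If $m\le c\min\{\rho_4,\zeta^2\rho_2\}$, then*
$$r\ln Q\ \ge\ c\min\{\rho_2,\ (\rho_2/m)^2\}.$$

The proof is in Appendix A. Theorems 1 and 2 give the table in the introduction, for sufficiently small $\zeta$.

Below the threshold, for fixed $Q$, the total number of landmarks must exceed $\rho_2$ by a factor of order $\min\{m,\rho_2/m\}$. For example, let $\rho_4=\sqrt{\rho_2}$. Raising $m$ by a constant factor across the threshold then reduces the required number of runs from about $\rho_2$ to about $\sqrt{\rho_2}$.

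## 5 Analysis of Ensemble Approximate Kernel *k*-means

We now turn to the algorithm of [1] with $C=2$, assuming that its two optimization problems are solved exactly.

A run projects all feature vectors onto the span of its landmarks and returns an optimal 2-means partition. MCLA treats the $2r$ resulting clusters as vertices, weights the edges by Jaccard similarity, and finds a minimum bisection. Each point joins the side on which more clusters contain it.

Let the feature vectors be $x_i=\Delta y_i\mu+\xi_i\in\mathbb R^d$. Here $\mu$ is a unit vector, the $y_i$ are uniform signs, and the $\xi_i$ are standard Gaussian, all independent. Put $\rho=d/\Delta^4$, which plays the role of $\rho_2$. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Let $n\to\infty$ with*
$$\Delta\to\infty,\qquad \frac{n}{d\ln n}\to\infty,\qquad \ln n\le m=o(\rho),\qquad \frac{mn}{\rho^2}\to\infty,\qquad \frac{rm}{\rho}\to t\in(0,\infty).$$
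*In probability, the error of every run tends to $1/2$, while the error of the MCLA consensus tends to*
$$\Phi\big(-\sqrt{2t/\pi}\big).$$
*The Bayes rule that knows $\mu$ and the landmarks, and sees all $rm$ kernel values of a point, has limiting error $\Phi(-\sqrt t)$.*

The consensus is therefore as accurate as the Bayes rule with $(2/\pi)rm$ landmarks. The constant is the classical efficiency of the sign test. The condition $mn/\rho^2\to\infty$ holds in particular when $m\ge d/\Delta^8$, which is the fourth-moment threshold for this model. The proof is in Appendix B.

Gaussian noise randomizes the labels of aKKm in much the way that the thresholds of Algorithm 1 do. Without such noise, the algorithm can fail. Let $n$ be a multiple of $2d$, let $\Delta\ge1$, and let each pair $(y,a)\in\{\pm1\}\times[d]$ occur equally often. With orthonormal vectors $\mu,e_a,e_i'$, set
$$x_i=\Delta y_i\mu+\sqrt d\,e_{a_i}+\sqrt d\,e_i'.$$
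For large $n$ and $\Delta$, this data set has $\zeta\asymp\Delta^{-2}$, $\rho_2\asymp1+d/\Delta^4$ and $\rho_4\asymp1+d/\Delta^8$, as the Gaussian mixture does. Theorem 1 applies to it.

**Theorem 4.** *If $\theta:=m\Delta^4/d\le10^{-5}$ and $n$ is sufficiently large, then, for every set of $m$ landmarks, no optimal aKKm partition separates two non-landmark points with the same $a$.*

*Proof.* Let $P$ project onto the span of the landmarks. A non-landmark point projects to $y\nu+p_a$, where $\nu=\Delta P\mu$ and $p_a=\sqrt d\,Pe_a$. The landmarks' Gram matrix dominates $dI$, so $|\nu|^2\le\theta$. Also $\frac1d\sum_ap_ap_a^\top\preceq I$. If $a$ occurs among the landmarks, then $|p_a|^2\ge d^2/(\Delta^2+2d)\ge d/3$. Otherwise $p_a=0$.

An optimal partition keeps coincident points together. There are finitely many landmark types and finitely many partitions of the $2d$ atoms $y\nu+p_a$, and the landmarks' share of the objective vanishes as $n\to\infty$. It therefore suffices to treat optimal partitions of the uniform distribution on these atoms.

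Let the clusters have masses $\omega_1\le\omega_2$ and centers $c_1,c_2$. The partition maximizes $\omega_1|c_1|^2+\omega_2|c_2|^2$. Isolating one sampled value of $a$ shows that the maximum is at least $1/3$. By Cauchy–Schwarz,
$$|c_k|\le\sqrt\theta+\frac{\sqrt{\min\{\omega_k,m/d\}}}{\omega_k}.$$
Hence $|c_2|\le3\sqrt\theta$ and $1/4\le\omega_1|c_1|^2\le2$. In particular, $|c_1|^2\ge1/2$. The atoms $\pm\nu$ of every unsampled $a$ therefore belong to cluster 2.

Suppose that the two atoms $z,z'$ of a sampled $a$ lie in clusters 1 and 2 respectively. Moving $z'$, which has mass $1/(2d)$, to cluster 1 cannot help. Thus
$$|z'-c_1|^2-|z'-c_2|^2\ge\frac{|z'-c_2|^2}{2d\omega_1}\ge\frac1{8\omega_1}\ge\frac{|c_1|^2}{16}.$$
Since $|z-c_1|\le|z-c_2|$, the left side is at most $2|z-z'||c_1-c_2|\le8\sqrt\theta\,|c_1|$. So $|c_1|\le128\sqrt\theta<0.41$, a contradiction. ∎

For any $r$ we may take $n\gg rm$. Outside the landmarks, the labels from all runs then depend only on $a$, which is independent of the class $y$. No consensus function can extract the classes from them.

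## 6 Conclusions

For kernels with a clustered leading eigenspace, the second spectral moment determines how many landmarks are needed in the worst case. The fourth determines how finely they can be divided among runs that communicate only labels. The ensemble of [1] achieves this division on Gaussian mixtures with efficiency $2/\pi$, and a dithered ensemble achieves it on the whole class.

Two gaps remain: the factor $\ln n$ in Theorem 1, and the exact number of runs when $\sqrt{\rho_2}\ll m\ll\rho_4$. Theorem 3 also assumes exact optimization, and we have not extended it to Lloyd iterations.

## Appendix A: Proof of Theorem 2

Here $\lesssim$ hides absolute constants, and $\mathcal N$ denotes a standard Gaussian law of the appropriate dimension. We use two known results.

**Lemma 3** (geometric Brascamp–Lieb inequality, in entropy form [21], [22]). *For a random matrix $Z$ and fixed unit vectors $v_1,\dots,v_k$,*
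$$\sum_j\mathrm{KL}(Zv_j\,\|\,\mathcal N)\le\Big\|\sum_jv_jv_j^\top\Big\|\,\mathrm{KL}(Z\,\|\,\mathcal N).$$

**Lemma 4** (Rudelson's inequality; see [18]). *For i.i.d. unit vectors $v_1,\dots,v_k$,*
$$\Big(\mathbb E\Big\|\sum_jv_jv_j^\top\Big\|^2\Big)^{1/2}\lesssim k\,\|\mathbb E\,v_1v_1^\top\|+\ln(2k).$$

**The instance.** Let $y$ be uniform in $\{\pm1\}^n$. Let $W$ be symmetric, with zero diagonal and independent standard Gaussian entries above it. Set
$$K=\alpha yy^\top+W+3\sqrt n\,I,\qquad \alpha^2=288/\rho_2,\qquad \theta=\alpha^2m.$$
For (a), take $n=\lceil\rho_2^2/\zeta^2\rceil$. For (b), take $n=\lfloor\kappa/(\alpha^4m)\rfloor$, where $\kappa$ is a small absolute constant fixed before $c$. In case (b), for small $c$,
$$\theta\le\kappa,\qquad \kappa m/2\le n\theta^2\le\kappa m.\tag{3}$$
If $rm>n/2$, the respective conclusion already holds. So assume $rm\le n/2$.

With probability at least $0.99$, both classes have at least $n/3$ points and $\|W\|\le3\sqrt n$. Then $K\succeq0$. Take $A_0=\alpha J_nyy^\top J_n/n$ and $\lambda=\alpha/2$. We obtain
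$$\|N\|/\lambda\le\zeta_0:=\frac{12}{\alpha\sqrt n}\le\zeta,\qquad \operatorname{tr}A^p/\lambda^p\le3^p+n\zeta_0^p\le\rho_p\quad(p=2,4).$$
In case (b), these inequalities use $\zeta_0^2\le288\theta/\kappa$ and $n\zeta_0^4=O(m/\kappa)$. Hence $K$ belongs to the class.

Condition throughout on the seed and the landmark indices. Let $F$ be the set of non-landmarks, so $|F|\ge n/2$. Let $\Omega$ consist of the classes of all landmarks and all kernel entries between landmarks. It is independent of $y_F$. A successful ensemble recovers 80% of $y_F$ up to a global sign. Fano's inequality therefore gives, for the partitions $M_1,\dots,M_r$,
$$I(y_F;M_1,\dots,M_r\mid\Omega)\gtrsim n.\tag{4}$$
Given $\Omega$, all $rm$ columns together carry at most $nrm\alpha^2/2$ nats about $y_F$, by the Gaussian channel capacity bound. This proves (a).

For (b), fix a run. Let $s\in\{\pm1\}^m$ be the classes of its landmarks, and put $\hat s=s/\sqrt m$. Split its input into the rows $Z$ indexed by $F$ and the remaining rows $V$. The runs are conditionally independent given $(y_F,\Omega)$. Moreover, the conditional law of $(y_F,M_q)$ depends on $\Omega$ only through that run's $(s,V)$. So the left side of (4) is at most the sum over runs of $I(y_F;M\mid s,V)$. It suffices to prove
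$$I(y_F;M\mid s,V)\lesssim n\ln Q\cdot\theta\,(1/m+\theta),\tag{5}$$
because $\theta(1/m+\theta)\asymp1/\rho_2+m^2/\rho_2^2$.

**Step 1: the run cannot locate $\hat s$.** Let $S=\mathbb E[\hat s\hat s^\top\mid Z,V]$. We claim that
$$(\mathbb E\|S\|^2)^{1/2}\lesssim1/m+\theta.\tag{6}$$

*Case $n\ge m^2$.* Consider an auxiliary model in which the classes of the $n-m$ points that are not this run's landmarks are replaced by standard Gaussians. Given $s$, a row changes only along $\hat s$. Signs and Gaussians share their first three moments, and the normalized Hermite polynomials are uniformly bounded at $\pm1$. The Hermite expansion therefore bounds the $\chi^2$-divergence of a true row from an auxiliary row by $O(\theta^4)$. By (3), $n\theta^4\le1$. So the $\chi^2$-divergence between the two laws of $(s,Z,V)$ is $O(1)$.

In the auxiliary model, the posterior of $s$ is proportional to $\exp(s^\top Hs/2)$, where
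$$H=\frac{\alpha^2}{1+\theta}\big(\Gamma-(n-m)I\big)+\alpha K^\circ.$$
Here $\Gamma$ is the sum of the outer products of those $n-m$ rows, and $K^\circ$ is the run's own $m\times m$ block with its diagonal removed. Standard Gaussian matrix bounds give
$$\|H\|\le O\big(\alpha^2n\theta+\alpha^2\sqrt{nm}+\theta+\sqrt\theta\big)=O(\sqrt\kappa)\le1/8,$$
except with probability $O(e^{-m})$.

On this event we use the decomposition of Bauerschmidt and Bodineau [23]. Put $H'=H+I/4$, which defines the same posterior, and draw $h\mid s\sim N(H's,H')$. Given $h$, the $s_j$ are independent with means $\tanh h_j$. The density of $h$ is proportional to $e^{-h^\top H'^{-1}h/2}\prod_j\cosh h_j$, which is even and 1-strongly log-concave. For a unit vector $v$, the function $\langle v,\tanh h\rangle$ is odd and 1-Lipschitz. It follows that $\langle v,s\rangle$ is sub-Gaussian with an absolute constant.

On the exceptional event, use $\langle v,s\rangle^8\le m^4$. Thus $\mathbb E\langle v,s\rangle^8\lesssim1$ in the auxiliary model, for every unit vector $v=v(Z,V)$. By Cauchy–Schwarz, $\mathbb E\langle v,s\rangle^4\lesssim1$ in the true model. Taking $v$ to be the top eigenvector of $S$ gives $\mathbb E\|S\|^2\lesssim m^{-2}$.

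*Case $n<m^2$.* Let $L_s$ be the likelihood ratio of the run's off-diagonal entries given $s$, relative to pure noise, and let $\bar L=\mathbb E_sL_s$. Write $\chi=\langle s,s'\rangle/\sqrt m$. Under pure noise, (3) gives
$$\mathbb E_0L_sL_{s'}\le\cosh(\alpha^2\langle s,s'\rangle)^n\,e^{\alpha^2\langle s,s'\rangle^2/2}\le e^{\kappa\chi^2}.$$
In the true model, $\Pr(\bar L\le\delta)\le\delta$. For two independent posterior samples $s,s'$, it follows that
$$\Pr(|\chi|>x)\le\delta+\delta^{-1}\,\mathbb E_{\rm unif}\big[e^{\kappa\chi^2}\mathbf 1\{|\chi|>x\}\big]\le\delta+2\delta^{-1}e^{-x^2/4}.$$
Choosing $\delta=e^{-x^2/8}$ shows that $\mathbb E\chi^2\lesssim1$. Hence $\mathbb E\|S\|^2\le\mathbb E\|S\|_F^2=\mathbb E\chi^2/m\lesssim1/m$. In this case (3) gives $1/m\lesssim\theta^2$, which completes the proof of (6).

**Step 2: the partition says little about $T=Z\hat s$.** Given $(Z,V)$, draw $k=\lceil n/m\rceil\asymp\theta^{-2}$ independent posterior samples $s_1,\dots,s_k$. Each $(s_j,Z,V)$ has the law of $(s,Z,V)$. Put
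$$\Xi=(M,s_1,\dots,s_k),\qquad \Lambda=\Big\|\sum_j\hat s_j\hat s_j^\top\Big\|,\qquad D=\mathrm{KL}(P_{Z\mid V,\Xi}\,\|\,\mathcal N).$$
Convexity of KL divergence and Lemma 3 give
$$k\,I(T;M\mid s,V)\le\sum_j\mathbb E\,\mathrm{KL}(P_{Z\hat s_j\mid V,M,s_j}\,\|\,\mathcal N)\le\mathbb E[\Lambda D].\tag{7}$$
By Lemma 4 and (6), $(\mathbb E\Lambda^2)^{1/2}\lesssim k(1/m+\theta)$.

To bound $D$, let $\ell=dP_{Z\mid V}/d\mathcal N$. Since $Z$ and $V$ are independent given $s$, convexity gives $\mathbb E\ell\le\cosh(\theta)^n\le e^m$. The density of $P_{Z\mid V,\Xi}$ is at most $\ell/P(\Xi\mid V)$, and $\Xi$ takes at most $Q^n2^{km}$ values. By Jensen's inequality and Cauchy–Schwarz,
$$\mathbb E\,e^{D/2}\le\Big(\mathbb E\ell\cdot\mathbb E\frac1{P(\Xi\mid V)}\Big)^{1/2}\le(e^mQ^n2^{km})^{1/2}.$$
Thus $(\mathbb ED^2)^{1/2}\lesssim n\ln Q$, and (7) yields
$$I(T;M\mid s,V)\lesssim n\ln Q\,(1/m+\theta).\tag{8}$$

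**Step 3: data processing.** Condition on $(s,V)$. The pairs $(y_i,T_i)$, $i\in F$, are independent, with $T_i\mid y_i\sim N(\sqrt\theta\,y_i,1)$. Also $y_F\to T\to M$ is a Markov chain. With $U_i=(M,T_{<i})$, the chain rule gives
$$I(y_F;M)\le\sum_iI(y_i;U_i),\qquad \sum_iI(T_i;U_i)=I(T;M).$$
The variable $\mathbb E[y_i\mid T_i]=\tanh(\sqrt\theta\,T_i)$ is centered and sub-Gaussian with variance parameter $\theta(1+\theta)\le2\theta$. The variational formula for KL divergence then gives
$$I(y_i;U_i)\le\mathbb E\big(\mathbb E[y_i\mid U_i]\big)^2\le4\theta\,I(T_i;U_i).$$
Summing over $i$ and using (8) proves (5). ∎

## Appendix B: Proof of Theorem 3

Put $\theta=m/\rho$. Then $\theta\to0$, $r\theta\to t$ and $\sqrt{m/n}=o(\theta)$. All estimates hold with probability tending to one. They hold simultaneously for all runs, because $m\ge\ln n$ permits union bounds.

**Step 1: geometry.** Since $\Delta^2rm=o(d)$, the Gram matrix of all landmarks is $d(I+o(1))$ in operator norm. Let $P_q$ project onto the span of the landmarks of run $q$, and put $\nu_q=\Delta P_q\mu$. Then $|\nu_q|^2=(1+o(1))\theta$. Any unit vectors $v_q$, one from each span, have Gram matrix $I+o(1)$.

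The projection of $\Delta\mu$ onto the span of all landmarks has squared norm tending to $t$. This gives the stated Bayes error.

**Step 2: one run.** Condition on the run's landmarks. The other points project to independent vectors $z_i$ with law $N(y_i\nu_q,I_m)$ given $y_i$. The run maximizes the average over all points of
$$\max_{k=1,2}\big(2\langle z_i,c_k\rangle-|c_k|^2\big).\tag{9}$$
A union bound over subsets, together with Step 1 for the landmarks, shows that every set $E$ of $\omega n$ points satisfies
$$\frac1{n|E|}\Big|\sum_{i\in E}z_i\Big|^2\le O\big(\omega\ln(e/\omega)\big)+o(1).$$
The overall mean is $o(1)$, and a fixed hyperplane through the origin achieves the value $2/\pi-o(1)$. Hence both optimal clusters contain a constant fraction of the points, and their centers have norm $O(1)$.

Over such centers, the average of (9) is uniformly within $O(\sqrt{m/n})=o(\theta)$ of its population value. To see this, write the maximum as a linear term plus an absolute value, and apply symmetrization, contraction and concentration. The landmarks contribute only $O(\sqrt{md}/n)$.

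The optimal partition has the form $h_q(x)=\operatorname{sign}(\langle x,v_q\rangle-b_q)$, with $v_q$ a unit vector in the span. Orient it so that $\eta_q=\langle\nu_q,v_q\rangle\ge0$. Its centers have population value at most $\Psi(\eta_q,b_q)$, where
$$\Psi(\eta,b)=\frac{(\mathbb E\,X\mathbf 1\{X>b\})^2}{\Pr(X>b)\Pr(X\le b)},\qquad X\sim\tfrac12N(\eta,1)+\tfrac12N(-\eta,1).$$
The value $\Psi(|\nu_q|,0)$ is attainable, so $\Psi(\eta_q,b_q)\ge\Psi(|\nu_q|,0)-o(\theta)$.

The function $\Psi(0,b)=\Phi'(b)^2/(\Phi(b)\Phi(-b))$ has its unique maximum at $b=0$. Also $\Psi(\eta,b)\to0$ as $|b|\to\infty$, uniformly for bounded $\eta$. Hence $b_q\to0$. Near the origin,
$$\Psi(\eta,b)=\tfrac2\pi\big(1+\eta^2-(1-\tfrac2\pi)b^2\big)+O(\eta^4+b^4).$$
Since $\eta_q\le|\nu_q|$, it follows that $\eta_q=(1+o(1))\sqrt\theta$ and $b_q=o(\sqrt\theta)$. For a fresh point of class $y$, therefore,
$$\mathbb E[h_q\mid y]=(y+o(1))\sqrt{2\theta/\pi}.\tag{10}$$

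**Step 3: MCLA aligns the runs.** Let $\bar h_q$ and $R_{qq'}$ be the averages of $h_q$ and $h_qh_{q'}$ over the data. Condition on all landmarks. Pairs of halfspaces in two given spans form a class of VC dimension $O(m)$. These averages thus differ from their population values by $O(\sqrt{m/n}+rm/n)=o(\theta)$. The same bound and (10) show that each run has error tending to $1/2$.

By (10), for $q\ne q'$,
$$\bar h_q=o(\sqrt\theta),\qquad R_{qq'}=\tfrac2\pi\theta+o(\theta)+\mathcal E_{qq'},$$
where $\mathcal E_{qq'}=\mathbb E\operatorname{Cov}(h_q,h_{q'}\mid y)$ and $\mathcal E_{qq}=0$. Each conditional covariance has a Hermite expansion $\sum_{k\ge1}c_{qk}c_{q'k}\langle v_q,v_{q'}\rangle^k$ with $|c_{qk}|\le1$. The operator norm is submultiplicative under entrywise products, so Step 1 gives $\|\mathcal E\|=o(1)$.

For signs $\epsilon,\epsilon'$, put $u=\epsilon\bar h_q+\epsilon'\bar h_{q'}$ and $R=\epsilon\epsilon'R_{qq'}$. The Jaccard similarity of the clusters $\{h_q=\epsilon\}$ and $\{h_{q'}=\epsilon'\}$ is
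$$\frac{1+u+R}{3+u-R}=\frac13+\frac29u+\frac49R+O(u^2+R^2).$$
The two clusters of one run have similarity zero.

Encode a bisection by signs $s_{q,\pm}$. Put $a_q=s_{q,+}+s_{q,-}$ and $w_q=(s_{q,+}-s_{q,-})/2$. Then $\sum_qa_q=0$ and $a_qw_q=0$. Minimizing the cut amounts to maximizing the quadratic form of the similarities in these signs. The terms linear in $u$ cancel, and the form equals
$$-\frac13\sum_qa_q^2+\frac{32\theta}{9\pi}\Big(\sum_qw_q\Big)^2+o(r).$$
The remainder is uniform, because $r^2o(\theta)$, $r^2\theta^2$, $r\|\mathcal E\|$ and $\|\mathcal E\|_F^2$ are all $o(r)$. Since $\theta r^2\sim tr$, a maximizer has $w_q=1$ for all but $o(r)$ runs, up to a global sign. MCLA then labels a point by the sign of
$$U=r^{-1/2}\sum_qw_qh_q.$$

**Step 4: the vote.** Given the landmarks, classifiers of this form realize at most $\exp(O(rm\ln n))$ labelings of the data. Since $rm\ln n=o(n)$, it suffices to compute the error on a fresh point. Take $y=1$; the other class is symmetric.

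By Step 1, the Gaussian vector $(\langle\xi,v_q\rangle)_q$ can be written as $\sqrt{1-\delta}\,\xi'+\xi''$. Here $\delta\to0$, the vector $\xi'$ is standard, and $\xi''$ is independent with covariance at most $2\delta I$.

Given $\xi''$, the votes are independent, and the conditional variance of $U$ tends to 1 in probability. The conditional mean of $U$ is an $O(1)$-Lipschitz function of $\xi''$, so its variance is $O(\delta)$. By (10), its expectation tends to $\sqrt{2t/\pi}$. The central limit theorem now gives $U\Rightarrow N(\sqrt{2t/\pi},1)$. Hence the error tends to $\Phi(-\sqrt{2t/\pi})$, however ties are broken. ∎
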